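# FAIR COORDINATORS CAN NEED MANY AGENTS: LIMITS OF MIXTURE APPROXIMATION UNDER JOINT AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under local rate audits, a monotone coordinator with worst-case parity gap $\rho$ is known to be within $\rho/(1+\rho)$ of a rule that consults at most one random agent. We determine how far this restriction extends to audits that match joint moments exactly. For pairwise audits, the largest distance from a monotone coordinator with gap at most $\rho$ to the rules that consult $m^\gamma$ of the $m$ agents is
$$\Theta\big(\min\{1,\ 1/\sqrt{\gamma\ln(1/\rho)}\}\big),$$
for all fixed $0<\rho<1$ and $0<\gamma<1/2$ and all large $m$. The restriction is also discontinuous at zero. On constructed tasks with many agents, any fixed positive budget permits accuracy near $3/4$, while every exactly fair monotone rule stays near $1/2$. For tasks on which individual agents are at chance, $3/4$ is optimal as $\rho\to0$. Under third-order audits the restriction fails even at $\rho=0$: a monotone cubic has a constant accuracy advantage over every rule that consults $o(\sqrt m/\log^2m)$ agents. At order $2r+1$ the exponent in this lower bound rises to $r/(r+1)$. All lower bounds allow adaptive, randomized competitors with no fairness constraint.

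## 1 INTRODUCTION

A coordinator that must remain fair under every dependence among its agents has little room to combine them. Anonymous (2027) makes this precise for audits of individual approval rates. A monotone coordinator with worst-case gap $\rho$ can be replaced by a random agent or constant, at a cost of at most $\rho/(1+\rho)$ in accuracy. The bound does not depend on the number of agents. That paper also introduces audits of joint moments and suggests that they may preserve useful interactions, but its mixture theorem covers only order one.

A small example suggests an extension. If pairwise approval rates agree across groups, then the AND and the OR of any two agents are fair. In fact, every monotone rule that is exactly fair under pairwise audits is a mixture of these rules, single agents and constants. One might therefore expect a nearly fair monotone rule to be nearly such a mixture. One might also expect an audit of order $d$ to allow only random committees of a size determined by $d$.

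Both expectations are false, and for pairwise audits we find the bound that holds instead. All results concern exact moment matching and sufficiently many agents.

- **Sharp rate for pairwise audits.** Against rules that consult $m^\gamma$ agents, with $\gamma<1/2$, the worst-case loss has order $\min\{1,(\gamma\ln(1/\rho))^{-1/2}\}$. The upper and lower bounds match up to absolute constants (Theorem 1).
- **Discontinuity at zero budget.** An arbitrarily small fixed budget can be worth almost 25 accuracy points over all exactly fair monotone rules. This is the largest possible jump on tasks where single agents are at chance (Theorem 2).
- **Failure at order three.** Exactly fair monotone rules can require $m^{r/(r+1)}$ agents, up to logarithms, under audits of order $2r+1$. At a larger constant order their accuracy can be near 1 on a task where all smaller committees are near $1/2$ (Theorem 3).

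## 2 Related Work

**Fairness under composition.** Dwork & Ilvento (2019) showed that fairness need not compose. We use the model and the moment duality of Anonymous (2027), whose Corollary 2 and Proposition 5 are the results we seek to extend. With exact matching, the duality is the one between bounded indistinguishability and approximate degree (Bogdanov et al., 2016).

**Monotone polynomials.** Normalized monotone polynomials of degree at most $d$ are known as $d$-additive capacities. Miranda et al. (2006) identified the extreme points for $d=2$ and showed that they need not be Boolean for $d\ge3$. Grabisch & Labreuche (2022) proposed using only the convex hull of the Boolean ones and conjectured that little is lost. Theorem 3 shows that the worst-case loss in uniform distance is a positive constant already for $d=3$.

**Query complexity.** Without monotonicity, bounded degree-$d$ polynomials can require $\tilde\Omega(m^{1-1/d})$ queries to estimate (Aaronson & Ambainis, 2018; Bansal & Sinha, 2021; Sherstov et al., 2021). A polynomial whose discrete derivatives are all $O(1/m)$ becomes monotone after adding a multiple of the mean action. One-clean-qubit algorithms give such polynomials (Shao, 2026). Hence lower bounds for cyclic Forrelation, such as $\tilde\Omega(m^{1/4})$ in degree four (see Zhang & Shao, 2026), transfer to monotone polynomials. This is the closest precedent we know for Theorem 3. Our construction needs only a one-sided derivative bound and reaches exponent $1/2$ in degree three. We know of no earlier counterpart to Theorems 1 and 2.

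**Techniques.** Fooling decision trees by pairing moment bounds with Fourier weight bounds follows Tal (2020) and Sherstov et al. (2021). Our sampling lemma is the empirical approximation of zonoids (Bourgain et al., 1989). Isolating a linear term with Bernstein's inequality is familiar from Pisier's bound on the Rademacher projection (Pisier, 1989). The matrix in Theorem 3 is a centered form of the spectral estimator for phase retrieval (Netrapalli et al., 2013).

## 3 Setting and Sharp Pairwise Bounds

Write the actions as $z\in\{0,1\}^m$ or as $x=2z-\mathbf 1\in\{\pm1\}^m$. A coordinator $g$ maps actions to an approval probability in $[0,1]$. Its worst-case gap $\mathcal V^{(d)}(g)$ is the maximum of $|\mathbb E_{P_1}g-\mathbb E_{P_0}g|$ over group laws whose moments agree through order $d$. By Proposition 6 of Anonymous (2027),
$$\mathcal V^{(d)}(g)=\min_{\deg p\le d}\operatorname{osc}(g-p),\qquad \operatorname{osc}f=\max f-\min f.\tag{1}$$
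We call $g$ *exactly fair at order $d$* if this value is zero, that is, if $\deg g\le d$.

**Definition 1** (Cost of consulting few agents). Let $\mathcal C_q$ be the convex hull of the Boolean decision trees of depth at most $q$. These are the randomized rules that adaptively consult at most $q$ agents. Set
$$\Gamma_d(m,\rho,q)=\max_{g\ \text{monotone},\ \mathcal V^{(d)}(g)\le\rho}\ \min_{h\in\mathcal C_q}\|g-h\|_\infty .$$

The known mixture theorem gives $\Gamma_1(m,\rho,1)\le\rho/(1+\rho)$.

A *task* consists of a uniform binary label and the action laws $Q_0,Q_1$ given that label. Accuracy is
$$\operatorname{acc}(g)=\tfrac12+\tfrac12(\mathbb E_{Q_1}g-\mathbb E_{Q_0}g).$$
Since $|\operatorname{acc}(g)-\operatorname{acc}(h)|\le\|g-h\|_\infty$, accuracy advantages give lower bounds on $\Gamma_d$. A sequence of tasks is *$q$-hidden* if each agent has accuracy exactly $1/2$ and $\max_{h\in\mathcal C_q}\operatorname{acc}(h)=1/2+o(1)$.

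Limits are taken as $m\to\infty$, with $\rho,\gamma,\eta,r$ fixed. The letters $c,C$ denote positive absolute constants that may change between uses.

**Theorem 1** (Sharp rate under pairwise audits). *Fix $0<\rho<1$ and $0<\gamma<1/2$, and let $\lambda=\min\{1,(\gamma\ln(1/\rho))^{-1/2}\}$. For all sufficiently large $m$,*
$$\boxed{c\lambda\le\Gamma_2(m,\rho,m^\gamma)\le C\lambda.}\tag{2}$$
*The lower bound is an accuracy advantage on $m^\gamma$-hidden tasks. In the upper bound, the approximating rule can be chosen with $\mathcal V^{(2)}(h)\le\rho$.*

*Proof sketch.* For the lower bound, we place the agents at random, nearly orthogonal points of a cube and take the quadratic form of a truncated noise operator. Positivity of the full operator makes this form almost monotone. The form detects a planted pattern that no small committee can see (Appendix B). For the upper bound, we test near-monotonicity against exponentially tilted Gaussians. This shows that the quadratic is close to one with a small coefficient sum, which can be estimated by sampling (Appendix C).

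The range of $\gamma$ cannot be extended past $1/2$. Every bounded quadratic can be estimated to constant error with $O(\sqrt m)$ queries (Aaronson et al., 2016; Bravyi et al., 2021), so for $\gamma>1/2$ the loss returns to $O(\rho)$.

At zero budget, two agents suffice. We recall the short argument.

**Proposition 1** (Miranda et al., 2006). *A monotone coordinator with $\mathcal V^{(2)}(g)=0$ is a mixture of constants, single agents, and two-agent ANDs and ORs. Thus $\Gamma_2(m,0,2)=0$.*

*Proof.* Expand $g$ in the variables $z$. Replace each term $c_{ij}z_iz_j$ having $c_{ij}<0$ by $|c_{ij}|\,((z_i\vee z_j)-z_i-z_j)$. The coefficient left on $z_i$ is the smallest increment of $g$ in coordinate $i$, so it is nonnegative. The nonconstant weights sum to $g(\mathbf 1)-g(\mathbf 0)\le1-g(\mathbf 0)$. □

**Theorem 2** (A jump of one quarter). *For all $\rho,\eta\in(0,1)$ there is $\gamma>0$ with the following property. For large $m$ there are $m^\gamma$-hidden tasks and monotone coordinators $g$ with*
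$$\mathcal V^{(2)}(g)\le\rho,\qquad\operatorname{acc}(g)\ge\tfrac34-\eta.$$
*On these tasks, every monotone rule that is exactly fair at order two has accuracy $1/2+o(1)$.*

*Conversely, on any task where each agent has accuracy $1/2$, every monotone $g$ with $\mathcal V^{(2)}(g)\le\rho$ has accuracy at most $3/4+2\rho$.*

Thus a monotone function can be arbitrarily close to a quadratic while staying almost $1/4$ away from every monotone quadratic coordinator. Appendices B and C prove the two directions.

## 4 Exactly Fair Coordination at Higher Orders

Proposition 1 has no analogue at any higher order, even an approximate one.

**Theorem 3** (Exactly fair rules that need many agents). *Fix an integer $r\ge1$ and let $1\le q=o(m^{r/(r+1)}/\log^2m)$. There are $q$-hidden tasks on which, for all large $m$, both of the following hold.*

*(a) Some monotone $g$ with $\mathcal V^{(2r+1)}(g)=0$ has accuracy at least $1/2+c_r$. Here $c_r>0$ depends only on $r$, and we may take $c_1=0.05$.*

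*(b) For each fixed $0<\eta<1/2$, some monotone $g$ that is exactly fair at an order $d\le Cr\ln(1/\eta)$ has accuracy at least $1-\eta$.*

*Proof sketch.* For $r=1$, give agent $i$ a random vector $a_i\in\mathbb R^N$, with $N$ slightly below $\sqrt m$. The coordinator is a rescaling of
$$\frac{6+o(1)}m\sum_ix_i+\operatorname{tr}X^3,\qquad X=\frac1m\sum_ix_i(a_ia_i^\top-I).$$
The derivative of the trace in $x_i$ is $\frac3m(\|Xa_i\|^2-\operatorname{tr}X^2)$. The first term is a square. The second satisfies $\operatorname{tr}X^2\le2+o(1)$ on every input, so the linear term restores monotonicity. The task plants an eigenvalue of $X$ whose sign is the label. Detecting that sign takes nearly $N$ agents. Appendix D gives the full proof.

The rule in (a) for $r=1$ is a 3-additive capacity. Boolean functions of bounded degree depend on boundedly many variables (Nisan & Szegedy, 1994). This capacity is therefore at uniform distance at least $0.05-o(1)$ from the convex hull of the Boolean capacities of any fixed additive order.

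## 5 Discussion and Limitations

The collapse of robust monotone coordination to a bounded committee holds at order one, survives at order two only with zero budget, and fails from order three onward. Joint audits can therefore preserve interactions that no small committee reproduces.

Our tasks are constructed, and they need many agents. Audit precision also matters. Equation (9) of Anonymous (2027) charges the moment tolerance times a coefficient sum, so tolerances $o(m^{-d})$ increase our gaps by only $o(1)$. A fixed positive tolerance instead bounds that sum, and sampling boundedly many monomials works again.

The approximant in Theorem 1 need not be monotone. We do not prove that the exponents or constants in Theorem 3 are optimal.

## A Two Properties of Random Designs

A *design* is a list of independent copies $a_1,\dots,a_m$ of a vector $a$. The vector $a$ is uniform either on $\{\pm1\}^N$ or on the sphere of radius $\sqrt N$ in $\mathbb R^N$. We use two published facts.

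**Singular values** (Vershynin, 2012, Theorems 5.39 and 5.58). Form a matrix from $\ell$ independent copies of $a$. With probability at least $1-2e^{-ct^2}$, all its $\min(N,\ell)$ singular values lie within $C\sqrt{\min(N,\ell)}+t$ of $\sqrt{\max(N,\ell)}$.

**Fourier weight** (Sherstov et al., 2021, Theorem 1.8). A depth-$q$ tree has absolute Fourier sum at most $C^\ell\big(\binom q\ell(1+\log m)^{\ell-1}\big)^{1/2}$ at level $\ell$. Consequently every $h\in\mathcal C_q$ has degree at most $q$ and satisfies
$$\sum_{|S|=\ell}|\hat h(S)|\le(Cq\log m/\ell)^{\ell/2}.\tag{3}$$

**Lemma 1** (Hiding a direction). *Let $j\in\{1,2\}$, and let $\psi:\mathbb R\to\{\pm1\}$ have vanishing Hermite coefficients in degrees below $j$. For $u\sim\mathcal N(0,I/N)$, put*
$$\mu_S=\mathbb E_u\prod_{i\in S}\psi(\langle a_i,u\rangle).$$
*Suppose $q\ge1$ and $q(\log m)^{1+j/2}=o(N^{j/2})$. Then, with probability $1-o(1)$ over the design,*
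$$\max_{h\in\mathcal C_q}\sum_{S\ne\emptyset}|\hat h(S)\mu_S|=o(1).$$

*Proof.* For $|S|=\ell\le q$, the vector $\xi=(\langle a_i,u\rangle)_{i\in S}$ is Gaussian with covariance $G_S=(\langle a_i,a_{i'}\rangle/N)$. Apply the singular value bound with $t=C\sqrt{\ell\log m}$ and take a union bound. With probability $1-o(1)$, all such sets satisfy
$$\|G_S-I\|_{\rm op}\le\delta_\ell:=C\sqrt{\ell\log m/N}\le\tfrac12 .$$

Put $s=2\delta_\ell$ and $E=(G_S-I)/s$, so that $\|E\|_{\rm op}\le1/2$. Write $\xi=\sqrt s\,\xi'+\sqrt{1-s}\,\xi''$ with independent $\xi'\sim\mathcal N(0,I+E)$ and $\xi''\sim\mathcal N(0,I)$. Averaging over $\xi''$ gives $\mu_S=\mathbb E\prod_i\psi_s(\xi'_i)$. Here $\psi_s$ is obtained from $\psi$ by multiplying its degree-$k$ Hermite coefficient by $s^{k/2}$. Its Gaussian $L_2$ norm is thus at most $s^{j/2}$.

The density of $\mathcal N(0,I+E)$ relative to $\mathcal N(0,I)$ has second moment $\det(I-E^2)^{-1/2}\le(4/3)^{\ell/2}$. Cauchy–Schwarz gives
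$$|\mu_S|\le(4/3)^{\ell/4}s^{j\ell/2}\le(3\delta_\ell)^{j\ell/2}.$$
By (3) and $j\le2$, level $\ell$ contributes at most $\big(Cq(\log m)^{1+j/2}N^{-j/2}\big)^{\ell/2}$. These terms sum to $o(1)$. □

Each $\langle a_i,u\rangle$ is standard normal, so $\mu_{\{i\}}=0$ for every design.

**Lemma 2** (Passing from the design to the population). *Let $\phi$ be a bounded map into a finite-dimensional normed space, and let $J$ be $[0,1]$ or $[-1,1]$. Define*
$$v(w)=\frac1m\sum_iw_i\phi(a_i),\qquad Z=\{\mathbb E[F(a)\phi(a)]:F\text{ is }J\text{-valued}\}.$$
*Let $\mathcal R=\mathbb E\|v(\epsilon)\|$, where the expectation is over the design and independent uniform signs $\epsilon_i$. Then*
$$\mathbb E\max_{w\in J^m}\operatorname{dist}(v(w),Z)\le4\mathcal R.$$
*For each fixed $J$-valued $F$, we also have $\mathbb E\|v((F(a_i))_i)-\mathbb E[F\phi]\|\le2\mathcal R$.*

*Proof.* The function $s_J(t)=\max_{w\in J}wt$ is 1-Lipschitz and vanishes at zero. The convex set $Z$ has support function $y\mapsto\mathbb E s_J(\langle y,\phi(a)\rangle)$. The maximum distance therefore equals
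$$\sup_{\|y\|_*\le1}\Big[\frac1m\sum_is_J(\langle y,\phi(a_i)\rangle)-\mathbb Es_J(\langle y,\phi(a)\rangle)\Big].$$
Symmetrization costs a factor of two. Removing $s_J$ by the contraction inequality costs another (Ledoux & Talagrand, 1991, Theorem 4.12). The last claim follows from symmetrization and $|F|\le1$. □

When $\mathcal R=o(1)$, Markov's inequality makes these errors $o(1)$ for all but a vanishing fraction of designs. If $F$ is random and independent of the design, the same holds for the second error averaged over $F$.

## B Pairwise Lower Bounds and Attaining Tasks

On $\{\pm1\}^N$, write $\chi_S(a)$ for the product of the coordinates in $S$. The noise operator $T_{-\theta}$ multiplies $\chi_S$ by $(-\theta)^{|S|}$. It averages over independent flips of probability $(1+\theta)/2$, so it preserves nonnegativity.

**Lemma 3** (Truncated noise). *Fix an integer $D\ge1$ and numbers $0<\gamma<1/(2D)$, $0<\theta<1$ and $\sigma,\beta\ge0$. Suppose that for every $N$ and every $F:\{\pm1\}^N\to[0,1]$,*
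$$\mathbb E(|e_F|-\sigma)_+\le\beta,\qquad\text{where }e_F=\sum_{|S|>D}(-\theta)^{|S|}\hat F(S)\chi_S.\tag{4}$$
*Let $s=\frac2\pi\arcsin\theta$ and $W=\max\{\theta/2,\ s+s^2-2\theta^{D+1}\}$. Then there are $m^\gamma$-hidden tasks and monotone coordinators $g$ with*
$$\mathcal V^{(2)}(g)\le2\beta+o(1),\qquad\operatorname{acc}(g)\ge\frac12+\frac{W-8\beta}{8(1+2\sigma)}-o(1).$$

*Proof.* Choose $2\gamma<\alpha<1/D$ and take a cube design with $N=\lceil m^\alpha\rceil$. Use the features $\phi(a)=(\chi_S(a))_{|S|\le D}$, the Euclidean norm, and $J=[0,1]$. Then $\mathcal R\le((N+1)^D/m)^{1/2}=o(1)$. The set $Z$ consists of the truncated Fourier vectors $\hat F=(\hat F(S))_{|S|\le D}$, each of norm at most one.

**The task.** For independent $u,u'\sim\mathcal N(0,I/N)$, let
$$f_0(a)=\operatorname{sgn}\langle a,u\rangle,\qquad f_1(a)=\operatorname{sgn}\langle a,u\rangle\operatorname{sgn}\langle a,u'\rangle.$$
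Given label $Y$, the actions are $x_i=f_Y(a_i)$. With $\psi=\operatorname{sgn}$ and $j=1$, the moments of $x$ are $\mu_S$ under $Q_0$ and $\mu_S^2$ under $Q_1$. By Lemmas 1 and 2, we can fix a design with three properties:

- The task is $m^\gamma$-hidden.
- Every $v(w)$ with $w\in[0,1]^m$ is within $o(1)$ of $Z$.
- Under either label, $\mathbb E\|v(z)-\hat F_Y\|=o(1)$, where $F_Y=(1+f_Y)/2$.

**The coordinator.** Define
$$\Lambda(v,v')=\sum_{|S|\le D}(-\theta)^{|S|}v_Sv'_S,\qquad p(z)=\Lambda(v(z),v(z))+2\sigma v_\emptyset(z).$$
Since $v$ is linear, $p$ is quadratic in $z$. For $[0,1]$-valued $F$ and $F'$, positivity and (4) give
$$\Lambda(\hat F,\hat F')+\sigma\hat F(\emptyset)=\mathbb E\big[F\,(T_{-\theta}F'-e_{F'}+\sigma)\big]\ge-\beta.$$
Hence $\Lambda(v(w),v(w'))+\sigma v_\emptyset(w)\ge-\beta-o(1)$, uniformly over $w,w'\in[0,1]^m$. For $y\le z$, put $w=z-y$. Then
$$p(z)-p(y)=\Lambda(v(w),v(z))+\Lambda(v(w),v(y))+2\sigma v_\emptyset(w)\ge-2\beta-o(1).$$
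The monotone function $p^\uparrow(z)=\max_{y\le z}p(y)$ therefore satisfies
$$0\le p^\uparrow-p\le2\beta+o(1).\tag{5}$$
It is nonnegative because $p(\mathbf 0)=0$. Let $K=\max\{1+2\sigma,\max p\}$, which is $1+2\sigma+o(1)$, and set $g=p^\uparrow/K$. This is a monotone coordinator. Equations (1) and (5) give the stated bound on its gap.

**Accuracy.** The function $f_0$ is odd and $f_1$ is even. Each has the same law as its negative. It follows that
$$\mathbb E_{Q_1}p-\mathbb E_{Q_0}p=\frac14\sum_{|S|\le D}\theta^{|S|}\,\mathbb E\big[\hat f_0(S)^2+\hat f_1(S)^2\big]+o(1).\tag{6}$$
Khintchine's inequality gives $\sum_k\hat f_0(\{k\})u_k=\mathbb E_a|\langle a,u\rangle|\ge\|u\|/\sqrt2$. So $f_0$ has level-one weight at least $1/2$, and the sum in (6) is at least $\theta/2$.

For a second bound, let $a,a'$ be $\theta$-correlated points of the cube. The Gaussian sign identity and the law of large numbers give
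$$\sum_S\theta^{|S|}\mathbb E\hat f_0(S)^2=\mathbb E\,\tfrac2\pi\arcsin(\langle a,a'\rangle/N)\to s.$$
For $f_1$ the integrand is squared, and the limit is $s^2$. Truncation at degree $D$ removes at most $\theta^{D+1}$ from each sum. Thus (6) is at least $W/4-o(1)$. By (5),
$$\mathbb E_{Q_1}g-\mathbb E_{Q_0}g\ge(W/4-2\beta)/K-o(1).\qquad\square$$

**Proof of the lower bound in Theorem 1.** Take $D=\lceil1/(2\gamma)\rceil-1$, so that $1/(4\gamma)\le D<1/(2\gamma)$. Set
$$k=\max\{2,\ln(1/\rho)/D\},\qquad\theta=\frac1{4\sqrt k}\ge\frac\lambda8,\qquad\sigma=1.$$
Hypercontractivity states that $\|f\|_k^2\le\sum_S(k-1)^{|S|}\hat f(S)^2$ for real $k\ge2$ (O'Donnell, 2014). It gives $\|e_F\|_k\le4^{-(D+1)}$. Since $(t-1)_+\le t^k$ for $t\ge0$, condition (4) holds with $\beta=4^{-k(D+1)}$.

Now $\beta\le\rho/16$, because $k\ge2$ and $kD\ge\ln(1/\rho)$. Also $8\beta\le8\cdot16^{-k}\le\theta/4$. For large $m$, Lemma 3 gives a gap of at most $\rho$ and an advantage of at least $\theta/96-o(1)\ge\lambda/800$. □

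**Proof of the construction in Theorem 2.** Take $\sigma=0$. By Parseval's identity, (4) holds with $\beta=\theta^{D+1}$. Choose $\theta$ so close to one that $s+s^2\ge2-\eta$. Then choose $D$ so large that $\beta\le\min\{\rho,\eta\}/10$, and take $\gamma=1/(4D)$. Lemma 3 gives accuracy at least $3/4-\eta/4-o(1)$ within the budget. Exactly fair monotone rules lie in $\mathcal C_2$ by Proposition 1, so their accuracy is $1/2+o(1)$. □

## C Matching Pairwise Upper Bounds

Let $g$ be monotone with $\mathcal V^{(2)}(g)\le\rho<1$. By (1), it is within $\rho/2$ of some
$$p(x)=p_0+b^\top x+x^\top Ax,$$
where $A$ is symmetric with zero diagonal. The multilinear extension of $g$ is monotone and stays within $\rho/2$ of $p$ on $[-1,1]^m$. Hence
$$p(x')-p(x)\ge-\rho\qquad\text{for }x\le x'\text{ in }[-1,1]^m.\tag{7}$$
From $p(x)-p(-x)=2b^\top x$ we get $\|b\|_1\le(1+\rho)/2\le1$.

Apply (7) to the points $(y\pm w)/2$, and then again with $-y$ in place of $y$. This gives
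$$|w^\top Ay|\le b^\top w+\rho\qquad\text{for }w\in[0,1]^m,\ y\in[-1,1]^m.\tag{8}$$
In particular, $\|A\|_{\infty\to1}:=\max_{x,y\in\{\pm1\}^m}x^\top Ay\le4$. Write $|B|_1=\sum_{ij}|B_{ij}|$.

**Lemma 4** (Reducing the coefficient sum). *Fix $0<\gamma<1/2$ and let $\varepsilon=110(\gamma\ln(1/\rho))^{-1/2}$. For $m\ge m_0(\rho,\gamma)$, there is a matrix $B$ with $\|A-B\|_{\infty\to1}\le\varepsilon$ and $|B|_1\le\varepsilon m^{\gamma/3}$.*

*Proof.* Let $\delta=m^{-\gamma/3}$. By linear programming duality,
$$\min_B\{\|A-B\|_{\infty\to1}+\delta|B|_1\}=\max_M\langle A,M\rangle.$$
The maximum is over matrices $M=\mathbb E[xy^\top]$, for random sign vectors $x,y$, that satisfy $|M_{ij}|\le\delta$ for all $i,j$. Fix such an $M$. It suffices to show that $\langle A,M\rangle\le\varepsilon$.

**A tilted test.** Let $(\xi,\zeta)$ be a centered Gaussian vector with the same second moments as $(x,y)$. Its coordinates are standard normal. Put
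$$\tau=\sqrt{\ln(1/\rho)/3},\qquad H_i=e^{\tau\xi_i-\tau^2/2},\qquad\Phi(\omega)=\sum_{ij}A_{ij}\sin(\omega\tau M_{ij}).$$
Weighting by $H_i$ shifts the mean of $\zeta_j$ to $\tau M_{ij}$. Therefore
$$e^{-\omega^2/2}\Phi(\omega)=\sum_{ij}A_{ij}\,\mathbb E[H_i\sin(\omega\zeta_j)].$$

Split $H_i=\min\{H_i,1/\rho\}+(H_i-1/\rho)_+$. For the first part, apply (8) with $w_i=\min\{\rho H_i,1\}$ and $y_j=\sin(\omega\zeta_j)$. Its contribution is at most $\sum_i|b_i|\,\mathbb EH_i+1\le2$ in absolute value.

The second part is at most $\rho H_i^2$, whose $L_2$ norm is $\rho e^{3\tau^2}=1$. Grothendieck's inequality bounds $|\sum A_{ij}\langle U_i,V_j\rangle|$ by $2\|A\|_{\infty\to1}$ for vectors in the unit ball of a real Hilbert space. So this part contributes at most 8. Altogether,
$$|\Phi(\omega)|\le10e^{\omega^2/2}\qquad\text{for all real }\omega.\tag{9}$$

**Extracting the linear term.** Let $D=\lceil6/\gamma\rceil\le7/\gamma$, and let $\Phi_D$ be the degree-$D$ Taylor polynomial of $\Phi$ at zero. On the interval $|\omega|\le\sqrt{2D}$,
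$$|\Phi-\Phi_D|\le4m^2(\sqrt{2D}\,\tau\delta)^{D+1}=o(1).$$
On the same interval, $0\le(1-\omega^2/(2D))^D\le e^{-\omega^2/2}$. By (9), the polynomial
$$P(\omega)=\Phi_D(\omega)\,(1-\omega^2/(2D))^D$$
is bounded there by 11 in absolute value for large $m$. Its degree is at most $3D$. Bernstein's inequality at the midpoint of the interval gives
$$\tau\langle A,M\rangle=P'(0)\le\frac{3D\cdot11}{\sqrt{2D}}\le24\sqrt D.$$
Finally, $24\sqrt D/\tau\le\varepsilon$. □

**Proof of the upper bound in Theorem 1.** If $\lambda=1$, use a fair coin. Otherwise take $B$ from Lemma 4 and set $t=\varepsilon+\rho/2$. The quadratic $p_B=p_0+b^\top x+x^\top Bx$ is within $t$ of $g$. As in Anonymous (2027), the rescaling $\tilde p=(p_B+t)/(1+2t)$ takes values in $[0,1]$ and is within $2t$ of $g$.

The nonconstant coefficients of $\tilde p$ have absolute sum $L\le1+\varepsilon m^{\gamma/3}$. Sample $n=\lfloor m^\gamma/2\rfloor$ of these monomials independently, with probabilities proportional to their absolute coefficients. This consults at most $m^\gamma$ agents and gives an unbiased estimate of $\tilde p(x)$ with standard deviation at most $L/\sqrt n=o(1)$. Clip the estimate to $[0,1]$ and approve with that probability.

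The resulting $h\in\mathcal C_{m^\gamma}$ satisfies $\|h-\tilde p\|_\infty=o(1)$. Hence $\mathcal V^{(2)}(h)=o(1)\le\rho$, and $\|g-h\|_\infty\le2\varepsilon+\rho+o(1)\le C\lambda$. □

**Proof of the converse in Theorem 2.** For sign vectors $x,y$, put $u=(x-y)/2$ and $v=(x+y)/2$. Their supports partition the agents, and $x^\top Ax-y^\top Ay=4u^\top Av$.

Let $w\in\{0,1\}^m$ be supported where $v$ vanishes. Applying (7) to $v\pm w$ and to $-v\pm w$ gives $4|w^\top Av|\le2b^\top w+\rho$. Taking $w$ to be the positive and negative parts of $u$ gives
$$4|u^\top Av|\le2b^\top|u|+2\rho.$$
The same bound holds with $|v|$ on the right. Averaging the two, we get $\operatorname{osc}(x^\top Ax)\le b^\top\mathbf 1+2\rho\le1/2+5\rho/2$. Thus $\operatorname{osc}(g-b^\top x)\le1/2+7\rho/2$.

If each agent has accuracy $1/2$, then $b^\top x$ has the same mean under both labels. So $\operatorname{acc}(g)\le3/4+7\rho/4$. □

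## D Proof of the Higher-Order Lower Bound

We prove Theorem 3. Choose $N$ with $q\log^2m=o(N)$ and $N=o(m^{r/(r+1)})$, and take a spherical design. Define
$$\phi(a)=aa^\top-I,\qquad X(x)=\frac1m\sum_ix_i\phi(a_i),\qquad\bar x=\frac1m\sum_ix_i.$$
For a symmetric matrix, $\|\cdot\|_{S_k}$ is the $\ell_k$ norm of its eigenvalues.

**Uniform control of the matrix.** We apply Lemma 2 with the norm $S_{2r}$ and $J=[-1,1]$. The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that, for symmetric matrices $Y_i$,
$$\mathbb E_\epsilon\Big\|\sum_i\epsilon_iY_i\Big\|_{S_{2r}}\le C_r\Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_{S_{2r}}.$$
Here $\phi(a)^2=(N-2)aa^\top+I$, and the singular value bound gives $\mathbb E\|\sum_ia_ia_i^\top\|_{\rm op}\le Cm$. Therefore
$$\mathcal R=O_r\big(N^{1/(2r)}\sqrt{N/m}\big)=o(1).$$
For symmetric $Y$, the fourth moments of the sphere give
$$\mathbb E\langle Y,\phi(a)\rangle^2=\frac N{N+2}\big((\operatorname{tr}Y)^2+2\|Y\|_{S_2}^2\big)-(\operatorname{tr}Y)^2\le2\|Y\|_{S_2}^2.$$
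So every element of $Z$ has $S_2$ norm at most $\sqrt2$. With probability $1-o(1)$ over the design, every $x\in[-1,1]^m$ thus admits a matrix $X_0$ with
$$\|X_0\|_{S_2}\le\sqrt2,\qquad\|X(x)-X_0\|_{S_{2r}}=o(1),\tag{10}$$
uniformly in $x$. Taking $F\equiv1$ in Lemma 2 also gives $\|X(\mathbf 1)\|_{S_{2r}}=o(1)$.

**The task.** Let $\xi$ be standard normal, let $t_0=0.674\ldots$ be the median of $|\xi|$, and set $\psi(t)=\operatorname{sgn}(|t|-t_0)$. This function is even and has mean zero, so Lemma 1 applies with $j=2$. Draw $u\sim\mathcal N(0,I/N)$ and put $x^u_i=\psi(\langle a_i,u\rangle)$. The actions are $x^u$ under label 1 and $-x^u$ under label 0. By Lemma 1, the task is $q$-hidden for all but a vanishing fraction of designs.

For fixed $u$, the matrix $\mathbb E_a[\psi(\langle a,u\rangle)\phi(a)]$ is traceless and invariant under orthogonal maps fixing $u$. Let $a^{(1)}$ be the first coordinate of $a$. The matrix has eigenvalue
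$$\kappa_u=\mathbb E\big[\psi(\|u\|a^{(1)})\,((a^{(1)})^2-1)\big]$$
along $u$, and eigenvalue $-\kappa_u/(N-1)$ on $u^\perp$. As $N\to\infty$, we have $\|u\|\to1$ in probability, while $a^{(1)}$ converges in law to $\xi$ with bounded fourth moment. Hence, in probability,
$$\kappa_u\to\kappa:=\mathbb E[\psi(\xi)(\xi^2-1)]=\frac{4t_0e^{-t_0^2/2}}{\sqrt{2\pi}}\in(0.85,\,0.86).$$
Likewise $\mathbb E_a\psi(\langle a,u\rangle)\to0$. Let $\Pi_u$ be the orthogonal projection onto $u$. The last part of Lemma 2 and Chebyshev's inequality give
$$\|X(x^u)-\kappa\Pi_u\|_{S_{2r}}\to0,\qquad\overline{x^u}\to0,\tag{11}$$
in probability over the design and $u$. By Markov's inequality, we can fix designs that have all the preceding properties and for which (11) holds in probability over $u$.

**The coordinator.** Let $\Psi$ be a fixed odd polynomial divisible by $t^{2r+1}$. Suppose that for some $L>0$,
$$\Psi'\ge0\ \text{ on }[-2,2],\qquad\Psi'(t)\le Lt^2\ \text{ on }[-\sqrt2,\sqrt2].\tag{12}$$
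For $k\ge2r$, telescoping and Hölder's inequality give
$$|\operatorname{tr}X^k-\operatorname{tr}Y^k|\le k\max\{\|X\|_{S_{2r}},\|Y\|_{S_{2r}}\}^{k-1}\|X-Y\|_{S_{2r}}.$$
So $\operatorname{tr}\Psi$ and $\operatorname{tr}\Psi'$ are Lipschitz on bounded subsets of $S_{2r}$, with constants independent of $N$. By (10) and (12), we get $\operatorname{tr}\Psi'(X(x))\le2L+o(1)$ on $[-1,1]^m$.

Choose $K=2L+o(1)$ at least as large as all these traces, and define
$$G(x)=K\bar x+\operatorname{tr}\Psi(X(x)).$$
For large $m$, (10) places the spectrum of $X(x)$ in $[-2,2]$. So $\Psi'(X(x))$ is positive semidefinite, and
$$m\,\partial_iG(x)=\big(K-\operatorname{tr}\Psi'(X(x))\big)+a_i^\top\Psi'(X(x))\,a_i\ge0$$
throughout $[-1,1]^m$. Thus $G$ is monotone. It is also odd, and $G(\mathbf 1)=2L+o(1)$. Consequently
$$g(x)=\frac12+\frac{G(x)}{2G(\mathbf 1)}$$
is a monotone coordinator of degree at most $\deg\Psi$, with $g(-x)=1-g(x)$. By (11),
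$$g(x^u)\to\frac12+\frac{\Psi(\kappa)}{4L}\quad\text{in probability}.\tag{13}$$
Its accuracy $\mathbb E\,g(x^u)$ has the same limit.

**Part (a).** Take $\Psi(t)=t^{2r+1}$ and $L=(2r+1)2^{r-1}$. The limiting advantage is
$$\frac{\kappa^{2r+1}}{(2r+1)2^{r+1}}>0.$$
For $r=1$ it equals $\kappa^3/12>0.05$.

**Part (b).** Define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(t)=\Pr[\operatorname{Bin}(64r,t^2/4)\ge r]\qquad\text{for }|t|\le2.$$
Then $\Psi'$ is an even polynomial of degree at most $128r$, and it is divisible by $t^{2r}$. Markov's inequality gives (12) with $L=16$.

For $1/2\le t\le2$, the binomial mean is at least $4r$, so Chebyshev's inequality gives $\Psi'(t)\ge5/9$. Hence $\Psi(\kappa)>1/6$. By (13), with probability $1-o(1)$ over the actions, $g$ assigns probability at least $1/2+1/400$ to the correct label.

Now output the majority of $n$ independent $\operatorname{Bernoulli}(g(x))$ draws, with $n$ odd. The approval probability is a polynomial of degree $n$ in $g$ that increases on $[0,1]$. The new coordinator is therefore monotone and has degree at most $n(128r+1)$. By Hoeffding's inequality, some $n=O(\ln(1/\eta))$ gives accuracy at least $1-\eta$ for large $m$. By (1), this coordinator is exactly fair at order $n(128r+1)\le Cr\ln(1/\eta)$. □
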